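# An exact reduction from distortion to capacity for dependent sources in unknown networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix finite source and reproduction alphabets and an additive distortion measure. We construct two finite memoryless channels, serving one transmitter, two relays and one receiver, which can be attached to any system of sources, users and medium. The capacity $C$ of the enlarged network and the least distortion $D$ of the original system, both defined with vanishing error probability, satisfy $C=2-\eta-\eta^2D$. The constant $\eta>0$ depends only on the size of the source alphabet. The sources may be dependent, the sources and the medium may be unknown and have arbitrary memory, and common randomness is not needed. For i.i.d. sources and a discrete memoryless medium, the enlarged network is an ordinary discrete memoryless relay network with a single message.

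**Keywords:** Joint source-channel coding, rate-distortion, relay networks, reductions, dictatorship tests

## 1. Introduction

A theory of architecture tries to replace many design problems by one. In communication, that one problem is the reliable transport of bits. Agarwal and Mitter (2010) showed that communication with a fidelity criterion over an unknown network reduces to it when the sources are independent and each has one destination. Their reduction is source-channel separation. They end by observing that separation fails for dependent sources and that this case is open.

The failure of separation does not settle whether a reduction exists. Over a multiple access channel, dependent sources may need codes that preserve the dependence letter by letter. Does this make their communication a different kind of problem from the communication of bits?

We show that it does not, provided the network may be enlarged in a fixed way. We make three assumptions:

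- The source and reproduction alphabets are finite.
- Fidelity is specified by finitely many additive distortion measures.
- Delay is unconstrained, and the probabilities of excess distortion and of decoding error must vanish as the block-length grows.

From the alphabets and the distortion measures alone, we build a finite memoryless *test network*. It has one transmitter, two relays, and one receiver for each distortion measure. It reads the sources and the users' reproductions, and it sends nothing back to the users. For every system to which it is attached,

$$\text{capacity of the enlarged network}=2-\eta-\eta^2\cdot\text{least distortion of the system}.\tag{1}$$

The reduction also holds for codes. *Take a capacity-approaching code for the enlarged network, discard the added nodes, and permute the users' outputs. What remains approaches the least distortion on the original system.*

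Identity (1) covers dependent sources, multicast at different distortion levels, side information and function computation. It is universal over both the medium and the sources.

It is a reduction between problems, and it does not make separation optimal. It also gives no single-letter formula for either side of (1).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 explains the idea, Section 5 constructs the test network, and Section 6 defines the two forms of communication. Section 7 proves the theorems for a fixed block-length. Section 8 derives (1) and its consequences, and Section 9 discusses examples and limitations.

## 2. Previous work

Shannon (1959) proved separation for one source and one channel. Agarwal and Mitter (2010) proved it for independent unicast sources over an unknown medium, using common randomness. Under their hypotheses no enlargement is needed, so their conclusion is stronger than ours. Our result applies without those hypotheses.

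Tian, Chen, Diggavi and Shamai (2014) proved separation in memoryless networks for independent unicast sources, and for dependent sources over independent point-to-point links. They also bounded its loss for multicast. Jalali and Effros (2011) obtained the result for point-to-point links independently, building on Koetter, Effros and Médard (2010). Separation fails in general, by the examples of Cover, El Gamal and Salehi (1980) and Gastpar (2002). Identity (1) remains exact in such cases, for finite alphabets.

Reductions that enlarge or rebuild a network are familiar in wireline network coding. See Dougherty and Zeger (2006), Effros, El Rouayheb and Langberg (2015), and Huang, Ho, Langberg and Kliewer (2018). These concern independent messages.

Wydaeghe (2027) showed that every finite limit of a computable nondecreasing sequence of nonnegative rationals is the capacity of some Gaussian relay network. For a known memoryless system with rational data, $1-D$ is such a limit, and is therefore the capacity of some network. That conclusion concerns one number at a time and uses a full description of the system. Here one attachment serves all systems, including unknown ones, and codes transfer at the same block-length.

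The construction borrows several ideas:

- A relay can earn rate by describing the noise on another link, as in Aleksic, Razaghi and Yu (2009).
- Two parties who must agree on balanced bits from correlated observations do best by copying coordinates. This goes back to Witsenhausen (1975) and underlies dictatorship tests such as that of Khot, Kindler, Mossel and O'Donnell (2007). Its robust form is due to Friedgut, Kalai and Naor (2002).
- A quadratic score makes truthful forecasts optimal (Brier, 1950). Scoring one party against another's report is the peer prediction of Miller, Resnick and Zeckhauser (2005).

Our contribution is to combine these into a network in which every deviation by the relays costs more rate than it gains.

## 3. Model of the given system

There are $N$ users. The source alphabet is $\mathcal X=\{1,\dots,q\}$. One letter of $\mathcal X$ lists the values of all the sources at one instant. User $i$ has a finite reproduction alphabet $\mathcal Y_i$, and $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_N$.

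An *environment* of block-length $n$ is a stochastic system with a terminal at each user. It runs for finitely many steps. At each step it takes inputs from the users and returns outputs, with transition probabilities that may depend on the whole past. While running, it generates a source sequence $X\in\mathcal X^n$.

In the usual case, the environment first shows each user its own part of $X$ and then acts as the medium. We do not require this form. In particular, the sources may be influenced by the users' signals.

The *modem* of user $i$ chooses that user's inputs causally. At the end it produces a sequence in $\mathcal Y_i^n$, which the environment does not see. Together these sequences form $Y\in\mathcal Y^n$.

An *unknown system* is a sequence $\mathcal E=(\mathcal E_n)$, where $\mathcal E_n$ is a nonempty set of environments of block-length $n$ with the same terminals. The same modems must work for every member of $\mathcal E_n$.

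All nodes may use private randomness. They also share a random variable $\Omega$, whose law is fixed in advance for each $n$. Taking $\Omega$ constant gives the model without common randomness. The results hold for every choice of $\Omega$.

*Definition:* A system is *memoryless* if each $\mathcal E_n$ consists of the following single environment. The letters $X_t$ are i.i.d., and user $i$ is shown $f_i(X_1),\dots,f_i(X_n)$ for a fixed function $f_i$. A fixed discrete memoryless medium, with finite alphabets and noise independent of $X$, is then used $n$ times.

*Notation:* Logarithms are to base 2, and $h$ is the binary entropy function. Products of sequences are taken coordinatewise.

## 4. Spirit of the reduction: high level

Suppose a link erases its input with a probability that increases linearly in $d(X_t,Y_t)$. The rate through this link then measures distortion. The difficulty is that $Y_t$ may become available a whole block after $X_t$, and a memoryless channel cannot hold $X_t$ until then.

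A relay can hold it. But relays are programmed by the code designer, who only wants rate. The designer could have the relay report whichever source letters make the distortion look small. The network itself must therefore make false reports unprofitable.

We use two relays that cannot communicate. The *reporter* sees a random sign $Z_t$. The *forecaster* sees a number $W_t$ with $\mathbb E[Z_t\mid W_t]=W_t$, and the magnitude of $W_t$ encodes $X_t$. Later they send $B_t$ and $A_t$ respectively, and rate is lost in proportion to $(A_t-B_t)^2$. If the reporter sends $Z_t$, the best forecast is $W_t$, which reveals $X_t$.

The relays could still agree on constants, or use one sample many times. To prevent this, $Z$ also scrambles a direct link to the receiver. The receiver can unscramble that link only to the extent that $B$ describes $Z$.

What the relays can still do at no cost is reorder the samples and change their signs. Signs do not affect the encoded source letters, and the users can undo a reordering.

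## 5. Interconnection view: the test network

Let $d_1,\dots,d_m:\mathcal X\times\mathcal Y\to[0,1]$ be the distortion measures. Put

$$\gamma=10^{-4}q^{-1},\qquad \Gamma=10^3\gamma^{-2},\qquad \eta=\frac1{100\,\Gamma}=10^{-13}q^{-2}.$$

Let $\rho(x)=\frac12+\gamma x$ and $\mathcal W=\{\pm\rho(x):x\in\mathcal X\}$. Distinct points of $\mathcal W$ are at least $\gamma$ apart. For $a\in\mathcal W$, let $\xi(a)$ be the letter with $\rho(\xi(a))=|a|$.

The added nodes are a transmitter, the two relays, and receivers $1,\dots,m$. They are joined by two memoryless channels.

**First channel.** Its inputs are a source letter $x$ and two signs $U,V\in\{\pm1\}$ from the transmitter. It draws three independent variables:

- a uniform sign $Z$;
- $\Theta\in\{\pm\rho(x)\}$, positive with probability $(1+\rho(x))/2$;
- $J\in\{0,1\}$, equal to 1 with probability $\frac12-\eta\rho(x)^2$.

The reporter gets $Z$, the forecaster gets $W=Z\Theta$, and every receiver gets $(UZ,\,JV)$.

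**Second channel.** Its inputs are $y\in\mathcal Y$ from the users, $A\in\mathcal W$ from the forecaster, a sign $B$ from the reporter, and a sign $V'$ from the transmitter. Independently for each $j$, it draws $J'\in\{0,1\}$, equal to 1 with probability

$$p_j(A,B,y)=\tfrac12-\eta(A-B)^2-\eta^2d_j(\xi(A),y).\tag{2}$$

Receiver $j$ gets $(B,\,J'V')$. Since $(A-B)^2<2.26$, all values of $p_j$ lie in $[\frac12-3\eta,\frac12]$.

The *enlarged network* is the interconnection of these channels with the given system. The first channel is used $n$ times, with source letters $X_1,\dots,X_n$. After the environment stops, the second channel is used $n$ times, with the users supplying $Y_1,\dots,Y_n$. Each relay may apply any randomized map to its entire received block.

*Note:* The message, the noise of the two channels and the private randomness of the added nodes are independent of $(\Omega,X,Y)$. Nothing flows from the test network into the system. We can therefore condition on $(\Omega,X,Y)$ and study the test network with fixed sequences $x,y$.

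## 6. Communication to within a distortion level, and reliable communication

*Notation:* For $x\in\mathcal X^n$ and $y\in\mathcal Y^n$, put

$$\bar d(x,y)=\max_{j\le m}\ \frac1n\sum_{t=1}^nd_j(x_t,y_t).$$

*Definition:* Modems *meet level $D$ with error $\epsilon$* if $\Pr(\bar d(X,Y)>D)\le\epsilon$ in every environment of $\mathcal E_n$. The *least distortion* $D(\mathcal E)$ is the infimum of the levels that can be met with error tending to 0 as $n\to\infty$.

*Note:* Separate targets $D_j\in[0,1]$ for measures $d'_j$ are handled by taking $d_j=(1+d'_j-D_j)/2$. The targets can be approached simultaneously exactly when $D(\mathcal E)\le\frac12$.

*Definition:* A *code* for the enlarged network consists of modems for the users, an encoder, two relay maps and $m$ decoders. It carries one message $M$, uniform on $K$ values, from the transmitter to all receivers. Its rate is $\frac1n\log K$. It has *error $\epsilon$* if, in every environment of $\mathcal E_n$, the probability that some receiver decodes wrongly is at most $\epsilon$. The *capacity* $C(\mathcal E)$ is the supremum of the $R$ for which there are codes of rate at least $R$, for all large $n$, with error tending to 0.

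## 7. Basic theorems

The first lemma is the theorem of Friedgut, Kalai and Naor (2002), in a form that allows randomization. We include a version of the standard proof (see O'Donnell, 2014) to fix the constant. It uses the inequality of Bonami (1970): a polynomial $Q$ of degree at most two in independent uniform signs satisfies $\|Q\|_4\le3\|Q\|_2$.

**Lemma 1.** *Let $Z$ be uniform on $\{\pm1\}^n$ and let $B$ be a random sign on the same probability space. Put $a_i=\mathbb E[BZ_i]$ and $\delta=1-\sum_ia_i^2$. Let $k$ maximize $|a_k|$, and let $\sigma\in\{\pm1\}$ satisfy $\sigma a_k=|a_k|$. Then*

$$a_k^2\ge1-28\delta,\qquad \Pr(B\ne\sigma Z_k)\le14\delta.$$

**Proof.** Let $\ell=\sum_ia_iZ_i$. Then $\mathbb E(B-\ell)^2=\delta$ and $\mathbb E\ell^4\le3$. Let $Q=\ell^2-\mathbb E\ell^2$ and $v=\mathbb EQ^2$. Since $\mathbb EQ=0$ and $B^2=1$, Hölder's inequality gives

$$v=\mathbb E[Q(\ell-B)(\ell+B)]\le\|Q\|_4\,\|\ell-B\|_2\,\|\ell+B\|_4\le3\sqrt v\,\sqrt\delta\,(1+3^{1/4}).$$

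Hence $v\le49\delta$. Direct expansion gives $v=2\big((1-\delta)^2-\sum_ia_i^4\big)$. Therefore $a_k^2\ge\sum_ia_i^4\ge1-28\delta$. Finally, $\Pr(B\ne\sigma Z_k)=(1-|a_k|)/2\le(1-a_k^2)/2$. ∎

*Notation:* From here through Theorem 2, the value of $\Omega$ and the sequences $x,y$ are fixed. The symbols $Z,\Theta,W,A,B$ and so on denote blocks of length $n$, and $\rho_i=\rho(x_i)$.

The relay maps are transition probabilities, so $A-W-Z-B$ is a Markov chain. The law of $(Z,B)$ does not depend on $x$. The $W_i$ are independent and uniform on $\{\pm\rho_i\}$. Given $W$, the $Z_i$ are independent with means $W_i$.

We measure the relays' behavior by

$$\Delta=\sum_t\mathbb E(A_t-B_t)^2-\sum_i(1-\rho_i^2),\qquad \Lambda=n-H(B).$$

Both vanish when $A=W$ and $B=Z$. Always $\Lambda\ge0$, but $\Delta$ can be negative.

**Lemma 2.** *For each map of the reporter, there are a permutation $\pi$ of $\{1,\dots,n\}$ and signs $\sigma_1,\dots,\sigma_n$, depending on that map alone, with the following property. For every $x$ and every map of the forecaster,*

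$$F:=\sum_t\Pr\big((A_t,B_t)\ne\sigma_t(W_{\pi(t)},Z_{\pi(t)})\big)\le\Gamma(\Delta+4\Lambda).$$

**Proof.** Write

$$\mathbb E[B_t\mid Z]=\sum_{S\subseteq\{1,\dots,n\}}g_t(S)\prod_{i\in S}Z_i .$$

By Parseval's identity, $\sum_Sg_t(S)^2\le1$. Put $\beta_t=g_t(\emptyset)^2$ and $\delta_t=1-\sum_ig_t(\{i\})^2$. Let $k(t)$ and $\sigma_t$ be given by Lemma 1 for $B_t$. All ties and arbitrary choices are resolved by a fixed rule.

*Step 1: the permutation.* Call $t$ *sharp* if $\delta_t\le1/280$. The number $u$ of times that are not sharp is at most $280\sum_t\delta_t$. Call a sharp time $t$ a *repeat* if $k(t)=k(t')$ for some sharp $t'<t$. Let $r$ be the number of repeats.

The map $k$ is injective on the set $T$ of sharp times that are not repeats. Extend its restriction to $T$ to a permutation $\pi$. This construction uses only the law of $(Z,B)$.

*Step 2: entropy.* We have $\Lambda=\sum_t\big(1-H(B_t\mid B_1,\dots,B_{t-1})\big)$, and every term is nonnegative.

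If $t$ repeats $t'$, Lemma 1 gives $\Pr(B_t\ne\sigma_t\sigma_{t'}B_{t'})\le1/10$. The term for $t$ is then at least $1-h(1/10)>\frac12$. Thus $\Lambda\ge r/2$.

Pinsker's inequality gives $1-H(B_t)\ge\beta_t/2$ for every $t$. Thus also $\Lambda\ge\frac12\sum_t\beta_t$. Adding the two bounds,

$$4\Lambda\ge r+\sum_t\beta_t.\tag{3}$$

*Step 3: the score.* Let

$$\mu_t=\mathbb E[B_t\mid W]=\sum_Sg_t(S)\prod_{i\in S}W_i,\qquad e_t=\mathbb E(A_t-\mu_t)^2 .$$

The Markov property and the orthogonality of the monomials give

$$\mathbb E(A_t-B_t)^2=e_t+1-\mathbb E\mu_t^2,\qquad \mathbb E\mu_t^2=\sum_Sg_t(S)^2\prod_{i\in S}\rho_i^2 .$$

Every $\rho_i^2$ lies in $[\frac14,\frac14+\kappa]$, where $\kappa=1.0001\times10^{-4}$. By Lemma 1, the singletons other than $\{k(t)\}$ have total weight $\sum g_t(S)^2\le28\delta_t$. The sets of size at least two have total weight at most $\delta_t$. Hence

$$\mathbb E\mu_t^2\le\beta_t+(1-\delta_t)\rho_{k(t)}^2+28\kappa\delta_t+(\tfrac14+\kappa)^2\delta_t\le\beta_t+\rho_{k(t)}^2-\delta_t/6 .$$

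Since $k=\pi$ on $T$, we have $\sum_t\rho_{k(t)}^2\le\sum_i\rho_i^2+\kappa(r+u)$. It follows that

$$\Delta\ge\sum_t(e_t+\delta_t/6-\beta_t)-\kappa(r+u).$$

Add (3), and use $u\le280\sum_t\delta_t$ and $\frac16-280\kappa>\frac18$. This gives

$$\Delta+4\Lambda\ge\sum_te_t+\frac18\sum_t\delta_t+\frac r2.\tag{4}$$

*Step 4: counting deviations.* Let $t\in T$. By Jensen's inequality and Lemma 1,

$$\mathbb E(\mu_t-\sigma_tW_{\pi(t)})^2\le\mathbb E(B_t-\sigma_tZ_{\pi(t)})^2\le56\delta_t .$$

So $\mathbb E(A_t-\sigma_tW_{\pi(t)})^2\le2e_t+112\delta_t$. Both $A_t$ and $\sigma_tW_{\pi(t)}$ lie in $\mathcal W$, so they differ with probability at most $\gamma^{-2}(2e_t+112\delta_t)$.

Each of the $r+u$ times outside $T$ contributes at most 1 to $F$. Therefore

$$F\le r+294\sum_t\delta_t+\gamma^{-2}\sum_t(2e_t+112\delta_t).$$

Since $\Gamma=10^3\gamma^{-2}$ and $\gamma^{-2}\ge10^8$, this is at most $\Gamma$ times the right side of (4). ∎

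The linearity of this bound is what makes the reduction exact. Each deviation costs an amount of order $\eta/\Gamma$. The next proof shows that it gains only an amount of order $\eta^2$, even if the relays use the erasure pattern to signal.

**Theorem 1.** *Let $\pi$ be the permutation of Lemma 2, and let $O_j$ be everything that receiver $j$ observes. For all $x,y$, every encoder, every map of the forecaster and every $j$,*

$$I(M;O_j)\le n(2-\eta)-\eta^2\sum_td_j(x_{\pi(t)},y_t).$$

**Proof.** Let $J'$ be the erasure pattern of receiver $j$ in the second channel. Write $|J|$ and $|J'|$ for the numbers of ones. Let $G=(\Theta,J,B,J')$. The pair $(G,Z)$ is independent of $(M,U,V,V')$. Giving $G$ to the receiver, we obtain

$$
\begin{aligned}
I(M;O_j)&\le I(U,V,V';\,UZ,JV,J'V'\mid G)\\
&=H(UZ,JV,J'V'\mid G)-H(Z\mid G)\\
&\le\mathbb E|J|+\mathbb E|J'|+n-H(Z\mid G).
\end{aligned}
$$

Now $n-H(Z\mid G)=I(Z;G)$. The pattern $J$ is independent of $(Z,\Theta,B,J')$, and $\Theta$ is independent of $Z$. So $I(Z;G)=I(Z;B,J'\mid\Theta)$, and

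$$I(M;O_j)\le\mathbb E|J|+\mathbb E|J'|+(n-\Lambda)+I(Z;J'\mid B,\Theta).\tag{5}$$

Call $t$ *faithful* if $(A_t,B_t)=\sigma_t(W_{\pi(t)},Z_{\pi(t)})$. The expected number of unfaithful times is $F$. At a faithful time,

$$\xi(A_t)=x_{\pi(t)},\qquad (A_t-B_t)^2=(1-\Theta_{\pi(t)})^2 .$$

We first bound the numbers of unerased symbols. We have $\mathbb E|J|=n/2-\eta\sum_i\rho_i^2$. By (2), the definition of $\Delta$, and $0\le d_j\le1$,

$$\mathbb E|J|+\mathbb E|J'|\le n(1-\eta)-\eta\Delta-\eta^2\sum_td_j(x_{\pi(t)},y_t)+\eta^2F.\tag{6}$$

We next bound the information in the erasure pattern. Given $(Z,\Theta,A,B)$, the $J'_t$ are independent with means $p_t=p_j(A_t,B_t,y_t)$. Put

$$\tilde p_t=\tfrac12-\eta(1-\Theta_{\pi(t)})^2-\eta^2d_j(x_{\pi(t)},y_t).$$

This is a function of $\Theta$. Use the product law with means $\tilde p_t$ as a reference law for $J'$, and bound relative entropy by chi-square:

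$$I(Z;J'\mid B,\Theta)\le I(Z,A;J'\mid B,\Theta)\le\sum_t\mathbb E\,\frac{(p_t-\tilde p_t)^2}{\tilde p_t(1-\tilde p_t)\ln2}.$$

At faithful times $p_t=\tilde p_t$. At all times $|p_t-\tilde p_t|\le3\eta$ and $\tilde p_t(1-\tilde p_t)\ge3/16$. Hence

$$I(Z;J'\mid B,\Theta)\le70\eta^2F.\tag{7}$$

Combining (5), (6) and (7),

$$I(M;O_j)\le n(2-\eta)-\eta^2\sum_td_j(x_{\pi(t)},y_t)+71\eta^2F-(\Lambda+\eta\Delta).$$

By Lemma 2 and $\Lambda\ge0$,

$$\Lambda+\eta\Delta\ge\eta(\Delta+4\Lambda)\ge\eta F/\Gamma=100\eta^2F.$$

This proves the theorem. ∎

The bound is attained by relays that forward what they see. To avoid common randomness, we let one part of the message select the codebook for the other part. This is a form of the elimination technique of Ahlswede (1978).

**Theorem 2.** *Let $D\in[0,1]$ and $0<\tau<\frac14$. There are a deterministic encoder, relay maps and decoders, of rate at least $2-\eta-\eta^2D-2\tau-\frac1n$, whose error probability is at most*

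$$\nu_n=m\big(e^{-n\tau^2}+2^{-n\tau}+\sqrt{n2^{-n}}\big)$$

*for every pair $x,y$ with $\bar d(x,y)\le D$.*

**Proof.** The relays send $A=W$ and $B=Z$. Each receiver then recovers $U$ from $UZ$ and $B$.

Let $k=\lfloor n(1-\eta-\eta^2D-2\tau)\rfloor$. The message is a pair $(U,M')$, uniform on $\{\pm1\}^n\times\{1,\dots,2^k\}$. The transmitter sends $U$ and $(V,V')=v(U,M')$, where $v$ is a table with entries in $\{\pm1\}^{2n}$.

Choose the entries independently and uniformly. Fix a set $S$ of at least $k+n\tau$ of the $2n$ positions. Call $(u,a)$ *ambiguous* if $v(u,a)$ agrees on $S$ with $v(u,a')$ for some $a'\ne a$. The fraction of ambiguous messages has mean at most $2^{-n\tau}$.

This fraction is an average of $2^n$ independent variables in $[0,1]$, one for each $u$. By Hoeffding's inequality, it exceeds its mean by more than $\sqrt{n2^{-n}}$ with probability at most $e^{-2n}<4^{-n}$. There are at most $4^n$ sets $S$. So some table has fraction at most $2^{-n\tau}+\sqrt{n2^{-n}}$ for all of them. Fix that table.

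For receiver $j$, the $2n$ indicators $J_t,J'_t$ are independent of each other and of the message. Since $\mathbb E(W_t-Z_t)^2=1-\rho_t^2$, their sum has mean

$$n(1-\eta)-\eta^2\sum_td_j(x_t,y_t)\ge k+2n\tau .$$

By Hoeffding's inequality, fewer than $k+n\tau$ positions survive with probability at most $e^{-n\tau^2}$. Otherwise the receiver decodes every message that is not ambiguous on the surviving positions. A union bound over the receivers finishes the proof. ∎

We now attach the test network to the system.

**Theorem 3.** *Fix an unknown system and a block-length $n$.*

1. *Suppose some modems meet level $D\in[0,1]$ with error $\epsilon$, and let $0<\tau<\frac14$. Then the enlarged network has a code that uses these modems, has rate at least $2-\eta-\eta^2D-2\tau-\frac1n$, and has error $\epsilon+\nu_n$.*

2. *Suppose the enlarged network has a code of rate $R$ and error $\epsilon\le1$. Then its modems, followed by a common permutation of the output positions, meet level*
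$$\frac{2-\eta-(1-\sqrt\epsilon)R+1/n}{\eta^2}$$
*with error $\sqrt\epsilon$ in the original system. The permutation depends only on $\Omega$ and the reporter's map.*

**Proof.** For part 1, condition on $(\Omega,X,Y)$ and apply Theorem 2.

For part 2, let $\pi_\omega$ be the permutation of Lemma 2 for the map that the reporter uses when $\Omega=\omega$. Define $Y'_{\pi_\Omega(t)}=Y_t$. Each user can compute its own component of $Y'$.

Fix an environment. By Markov's inequality, the conditional error probability given $(\Omega,X,Y)$ is at most $\sqrt\epsilon$, except on an event of probability at most $\sqrt\epsilon$. Outside this event, Fano's inequality and Theorem 1 give, for every $j$,

$$(1-\sqrt\epsilon)nR-1\le n(2-\eta)-\eta^2\sum_td_j(X_t,Y'_t).$$

Rearranging gives the stated level. The permutation does not depend on the environment, so the same modems work throughout $\mathcal E_n$. ∎

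*Note:* Neither direction changes the signals that the users send into the environment. Energy, bandwidth and any other traffic on the medium are unaffected. The theorem therefore remains true under any constraint on those signals.

## 8. Application to information theory: distortion as capacity

### 8.1 Unknown systems

**Theorem 4.** *For finite alphabets $\mathcal X,\mathcal Y$ and distortion measures $d_1,\dots,d_m$ with values in $[0,1]$, the test network of Section 5 satisfies*

$$C(\mathcal E)=2-\eta-\eta^2D(\mathcal E)$$

*for every unknown system $\mathcal E$, with or without common randomness.*

**Proof.** Let $D\in[0,1]$ be a level that can be met with vanishing error. Part 1 of Theorem 3 gives $C(\mathcal E)\ge2-\eta-\eta^2D-2\tau$. Let $\tau\to0$ and take the infimum over $D$.

Conversely, suppose there are codes of rate at least $R$ with vanishing error. By part 2, every level above $(2-\eta-R)/\eta^2$ can be met with vanishing error. Hence $R\le2-\eta-\eta^2D(\mathcal E)$. ∎

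### 8.2 Memoryless systems

For a memoryless system, the result takes a classical form. Common and private randomness can be fixed at their best values, so we omit them.

Take $m=1$ and write $d=d_1$. Then $D(\mathcal E)$ is the infimum of the *expected* distortion over all block-lengths and modems. Indeed, independent repetitions of a code concentrate at its expected distortion, and the reverse inequality holds because $d$ is bounded. With several measures, the achievable region is convex by time sharing. It is determined by weighted sums, each of which is a case with $m=1$.

*Definition:* For an integer $L\ge1$, let $\mathcal N_L$ be the following discrete memoryless network on $N+4$ nodes. In each use, it

- draws a fresh source letter $X$ as channel noise and gives $f_i(X)$ to user $i$;
- runs $L$ independent copies of the first channel, all with letter $X$;
- runs the medium once;
- runs $L$ independent copies of the second channel, all with the same input $y$ from the users.

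The copies share the four added nodes. All nodes operate simultaneously and strictly causally, as in the standard model of a relay network.

**Theorem 5.** *For a memoryless system with one distortion measure, the capacity of $\mathcal N_L$ from the transmitter to the receiver is*

$$L\big(2-\eta-\eta^2D(\mathcal E)\big).$$

**Proof.** *Achievability.* Take modems of block-length $n$ that meet a level $D\in[0,1]$ with vanishing error. Apply Theorem 2 at length $Ln$, to the sequences in which every letter of $X$ and $Y$ is repeated $L$ times.

Divide time into periods of $n$ uses. Block $b$ uses the first channel in period $b$, the medium in period $b+1$, and the second channel in period $b+2$. Thus $s$ blocks take $s+2$ periods. For fixed $s$, the total error vanishes as $n\to\infty$. Now let $s\to\infty$ and $\tau\to0$, and take the infimum over $D$.

*Converse.* The transmitter observes nothing and the receiver sends nothing. The relays observe only the first channel. So a code of length $n$ for $\mathcal N_L$ can be run in the order of Section 5 without changing its joint law.

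Apply Theorem 1 at length $Ln$, with positions $(t,l)$. Let $P_{ti}$ be the fraction of the indices $l$ for which $\pi(t,l)$ has first coordinate $i$. The matrix $P$ is doubly stochastic and does not depend on $(X,Y)$. Since $M$ is independent of $(X,Y)$,

$$I(M;O_1)\le I(M;O_1\mid X,Y)\le Ln(2-\eta)-L\eta^2\sum_{t,i}P_{ti}\,\mathbb E\,d(X_i,Y_t).$$

By Birkhoff's theorem, $P$ is a convex combination of permutation matrices. Each permutation of the outputs gives valid modems, whose expected distortion is at least $D(\mathcal E)$. The last sum is therefore at least $nD(\mathcal E)$. Fano's inequality completes the proof. ∎

*Note:* The slope $L\eta^2$ can be made arbitrarily large without adding nodes. A capacity approximation whose additive gap depends only on the number of nodes would thus determine $D(\mathcal E)$ to any accuracy.

Agarwal and Mitter's argument runs from distortion back to bits. Combined with Theorem 5, it shows that a single message also captures capacity regions with many messages.

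**Theorem 6.** *Fix $N$ users, a finite list of unicast sessions between distinct users, weights $w_k\ge0$ summing to 1, and an integer $R_0\ge1$. There are an i.i.d. source and a distortion measure, depending only on these data, with the following property. Let a discrete memoryless medium have at most $2^{R_0}$ output letters at each user, and let $\mathcal C$ be its capacity region for the sessions. Then $\mathcal N_1$ has capacity*

$$2-\eta-\eta^2\,\frac{2R_0+2-\max_{R\in\mathcal C}\sum_kw_kR_k}{2R_0+3}.$$

**Proof.** Put $b=2R_0+2$. Give the sender of each session an independent source, uniform on $2^b$ letters.

The reproduction letters are probability distributions on these letters: the uniform distribution $u$, and, for each letter $a$, the equal mixture $u_a$ of $u$ and the point mass at $a$. The loss of reproduction $y$ on letter $x$ is $-\log y(x)\in[0,b+1]$. Let $d$ be the weighted sum of the sessions' losses, divided by $b+1$. By Theorem 5, it suffices to show that the least weighted loss is $b-\max_{\mathcal C}\sum_kw_kR_k$.

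For one session, let $Y=u$ with probability $1-\theta$, and otherwise let $Y=u_a$ with $a$ uniform. Draw $X$ from the distribution $Y$. Then $X$ is uniform, the expected loss is $b-I(X;Y)$, and $I(X;Y)=\theta(b-H(u_a))$. Also $b-H(u_a)\ge b/2-1=R_0$.

So rate $R$ suffices for loss $b-R$ whenever $0\le R\le R_0$. Every rate in $\mathcal C$ lies in this range. Source coding followed by channel coding therefore approaches the claimed loss.

Conversely, take modems of block-length $n$ with expected per-letter losses $\ell_k$. Expected logarithmic loss is at least conditional entropy. So the source block and reproduction block of session $k$ have mutual information $I_k\ge n(b-\ell_k)$.

Treat blocks as single letters, and give each session an independent random codebook drawn from its source law, as in Agarwal and Mitter (2010) and Tian et al. (2014). Averaged over the other codebooks, each session sees a memoryless channel with mutual information $I_k$. Hence $(I_k/n)_k\in\mathcal C$, which gives the matching lower bound on the loss. ∎

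## 9. Discussion and conclusion

For finite alphabets and additive distortion, communication with a fidelity criterion reduces exactly to reliable communication of one message over an enlarged network. Independence of the sources matters for separation, but this reduction does not need it.

Consider the example of Cover, El Gamal and Salehi. Two binary sources are uniform on $\{00,01,11\}$, and the medium delivers the integer sum of two binary inputs. The joint entropy $\log3$ exceeds the sum capacity $3/2$, so separation fails. Uncoded transmission has zero distortion. Accordingly, $\mathcal N_1$ has capacity $2-\eta$, and achieves it with the users sending their sources uncoded.

As a second example, take two encoders of dependent sources, joined to one decoder by noiseless links. Each weighted distortion optimum of this multiterminal source coding problem is determined by the capacity of an explicit relay network with seven nodes.

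Theorems about capacity in arbitrary networks now transfer to distortion. For instance, Koetter, Effros and Médard show that an independent point-to-point link affects the capacity of a memoryless network only through its own capacity. By Theorem 5, the same holds for the least distortion with dependent sources. This is the conclusion that Jalali and Effros, and Tian et al., proved directly for networks of such links.

The reduction has limits. The constants were not optimized, and the test network is a mathematical device that would not be deployed. The enlarged network inherits any memory or uncertainty in the given system. Finally, Theorem 3 turns error $\epsilon$ into error $\sqrt\epsilon$ and loses some distortion in doing so. We have not proved the corresponding identity for a fixed nonzero error probability.
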